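# Unfair Classification via Exact Wasserstein Critics

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein Fair Classification penalizes the Wasserstein Dependency Measure between the representation of a classifier and that of a frozen *demonic* model of the sensitive attribute. In practice, a small critic approximates this measure. We ask what is learned when the critic is exact on the training set. For demonic representations made of $m$ conditionally independent units, we determine the limit of the training problem at every sample size $n=e^{(R+o(1))m}$. Besides the expected fairness term, the limiting penalty contains a reward for discrimination. For Gaussian units, we obtain a sharp threshold $R^*$ in closed form. With fixed class counts and a strong penalty, every minimizer satisfies demographic parity above the threshold and shuts one group out of a class below it. Exclusion also occurs without any constraint on the counts, on tasks whose labels are perfectly fair. A norm-bounded shallow critic avoids this failure.

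## 1. Introduction

A common way to make a classifier fair is to penalize the dependency between its representation and a sensitive attribute. The guarantees of such methods concern an ideal dependency measure, while training uses a neural approximation of it. One would therefore expect a more accurate approximation to give a fairer classifier.

We examine this expectation for Wasserstein Fair Classification (WFC), as developed by Leteno et al. (2025). WFC minimizes a classification loss plus $\beta I_W(Z_y,Z_a)$, where $I_W$ is the Wasserstein distance between a joint law and the product of its marginals. Here $Z_y$ is a hidden layer of the classifier, and $Z_a$ is a hidden layer of a frozen *demonic* model that predicts the sensitive attribute. A binary attribute is thus replaced by a vector of several hundred units. The measure is estimated by a critic with one hidden layer and clipped weights. In a footnote, the authors report that more refined ways of enforcing the Lipschitz constraint all performed worse.

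This suggests a question: *what would WFC learn if its critic were perfect?*

*Contributions.* We answer this question in a setting that is favorable to WFC. The demonic model can be asymptotically error-free, it carries no other information about the label, and there is no domain shift.

First, we identify the limit of the penalty as the width and the sample size grow, with a lower bound that is uniform over all classifiers. Second, we solve the resulting training problem. Depending on the sign of one explicit quantity, a strong penalty with fixed class counts produces either exact parity or complete exclusion. Without fixed counts, it can turn a perfectly accurate and fair classifier into one that rejects every member of a group. Third, we compute the sample size at which the sign changes for Gaussian units. It is exponential in the width, with a base that can be arbitrarily large. Finally, we show that a bounded shallow critic is safe and effective at any diverging sample size.

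*Organization of the paper.* Section 2 reviews earlier work and Section 3 defines the training problem. Section 4 gives the limit of the penalty, and Section 5 describes the learned classifiers. Sections 6 and 7 discuss perspectives and limitations. All proofs are in the appendices.

## 2. Related Works

*Dependency measures based on transport.* The measure $I_W$ was proposed by Ozair et al. (2019) and by Móri and Székely (2020); Catalano and Lavenant (2025) give a survey. Nies et al. (2021) prove consistency and convergence rates for its plug-in estimator, and observe a sizable bias in high-dimensional simulations. Hung (2026) studies the upward bias of empirical Wasserstein distances. Such results concern the size of the error. Training depends on how the error varies from one classifier to another, which is what we compute.

*False minima of empirical Wasserstein losses.* The closest works concern generative models. Bellemare et al. (2017) show that sample Wasserstein losses can have the wrong minimizer for Bernoulli laws. Stanczuk et al. (2021) relate false minima to $k$-medians and argue that Wasserstein GANs succeed because their critics are inaccurate. We owe this viewpoint to them. For the dependency measure, we go further by determining the global minimizers and the exact exponential sample size at which they become correct.

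*Fairness penalties.* Wasserstein penalties for fairness are analyzed by Jiang et al. (2020) and Generali Lince et al. (2026), among others. Parikh et al. (2026) show that invariance can create bias when task-relevant distributions differ between groups. The failure we describe occurs even when label and group are independent.

*High-dimensional geometry and coding.* Points of a dispersed population can be closer to a concentrated population than to each other (Hall et al., 2005), which affects graph-based tests (Chen and Friedman, 2017). This is the geometric mechanism behind our results. At exponential sample sizes, the relevant distances are information-constrained transport costs (Saldi et al., 2015; Bai et al., 2020; Liu, 2026). Our Lemmas 9 and 10 adapt two standard tools, the method of types (Cover and Thomas, 2006) and soft covering (Cuff, 2013).

## 3. Empirical Wasserstein Dependency Measure and Group Fairness

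This section fixes the notations and reduces training with an exact critic to a problem about predictions.

### 3.1 Notations

We observe $n$ independent copies $(y_i,a_i,z_i)$ of $(Y,A,Z_a)$. The label takes values in a set $\mathcal Y$ of size $K\ge2$, the group $A$ in $\{0,1\}$, and the demonic representation in $\mathbb R^m$. The classifier gives example $i$ a representation $\zeta_i$, of any dimension, and a prediction $\hat y_i$. As in Leteno et al. (2025), the ground metric is $\|\cdot\|_p$ on concatenated vectors. We take $1\le p<\infty$.

### 3.2 Group Fairness

A *table* is a probability distribution $P$ on $\mathcal Y\times\{0,1\}$. We write $\pi_y$ and $q_a$ for its marginals, and set

$$u_y=P_{y1}-\pi_yq_1,\qquad U(P)=\sum_y|u_y|.$$

If $P$ is the law of $(\hat Y,A)$, then $u_y=q_1\big(\mathbb P(\hat Y=y\mid A=1)-\mathbb P(\hat Y=y)\big)$. Thus $U(P)=0$ is demographic parity. In this notation, Lemma 1 of Leteno et al. (2025) reads $I_W(\hat Y,A)=2^{1/p}U(P)$.

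We denote by $P^*$ the law of $(Y,A)$, whose marginals are assumed positive, and by $\hat P=\hat P(\hat y)$ the empirical table of the pairs $(\hat y_i,a_i)$.

### 3.3 The Exact Critic

The empirical dependency measure is

$$\hat I_W(\zeta)=W_1\Big(\frac1n\sum_i\delta_{(\zeta_i,z_i)},\ \frac1{n^2}\sum_{i,j}\delta_{(\zeta_i,z_j)}\Big).\tag{1}$$

Suppose that batches of size $n_b$ are drawn with replacement and shuffled uniformly. The expected objective of a critic is then $1-1/n_b$ times the difference of its means under the two measures in (1). Up to this factor, (1) is the value of the best 1-Lipschitz critic.

The penalty can be made arbitrarily small by shrinking $\zeta$, so a normalization is needed. We use the one from Theorem 5 of Leteno et al. (2025). A classifier is *admissible* if its logits are an $L$-Lipschitz function of $\zeta_i$ and, on each training example, the largest logit exceeds the others by at least $\xi>0$. Let $s=2^{1/p}\xi/L$.

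**Lemma 1 (Optimal representation).** *Among admissible classifiers with predictions $\hat y$, the penalty (1) is minimized by the one-hot representation $\zeta_i=(\xi/L)e_{\hat y_i}$.*

*Proof.* See Appendix A. ∎

We write $\hat I_W(\hat y)$ for this minimum. Training over all admissible classifiers, with the 0–1 loss and a weight $\beta>0$, amounts to minimizing

$$J_n(\hat y)=\frac1n\#\{i:\hat y_i\ne y_i\}+\beta\,\hat I_W(\hat y).\tag{2}$$

## 4. Wide Demonic Representations

### 4.1 Definition of the Model

Let $\nu_0,\nu_1$ be laws on $\mathbb R$ with finite $p$-th moments. Given $(Y,A)$, we let

$$Z_a=m^{-1/p}(V_1,\dots,V_m),\qquad V_1,\dots,V_m\text{ independent with law }\nu_A.$$

If the two laws have different means, the average of the units recovers $A$ with vanishing error. All limits are taken as

$$m,n\to\infty,\qquad \frac{\log n}{m}\to R\in[0,\infty),$$

with the other parameters fixed. Polynomial sample sizes correspond to $R=0$.

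With MI denoting mutual information, define

$$r_{ab}=\inf\Big\{(\mathbb E|V-V'|^p)^{1/p}:\ V\sim\nu_a,\ V'\sim\nu_b,\ \mathrm{MI}(V,V')\le R\Big\},\qquad c_{ab}=\min(s,r_{ab}).$$

Informally, $r_{ab}$ is the distance from an example of group $a$ to its nearest typical neighbors in group $b$. We name the groups so that $c_{00}\ge c_{11}$, which makes group 0 the more dispersed one, and set

$$\eta=c_{01}-\frac{c_{00}+c_{11}}2,\qquad\Delta=\frac{c_{00}-c_{11}}2.$$

In Theorems 2–4 we assume that

$$\eta\ge0,\qquad\text{and}\qquad K=2\ \text{ or }\ s\ge\max_{a,b}r_{ab}.\tag{3}$$

For $p=2$, the condition $\eta\ge0$ holds for Gaussian units at every $R$, and for all laws at $R=0$ (Appendix C.3).

### 4.2 Connection with Group Fairness

For a table $P$, let

$$\Phi(P)=(q_0c_{00}+q_1c_{11})\Big(1-\sum_y\pi_y^2\Big)+\eta\,U(P)+2\Delta\sum_y\pi_yu_y.\tag{4}$$

**Theorem 2 (Limit of the exact penalty).** *The following limits hold in probability.*

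*(i) Uniformly over all predictions, $\ \max_{\hat y\in\mathcal Y^n}\big(\Phi(\hat P(\hat y))-\hat I_W(\hat y)\big)_+\to0$.*

*(ii) If $\hat y$ is a function of $(y_i,a_i)_{i\le n}$, then $\hat I_W(\hat y)-\Phi(\hat P(\hat y))\to0$.*

*Proof.* See Appendix B. ∎

*Remark.* The first term of (4) pushes the classifier towards a constant. The second is the intended fairness penalty. The third has no absolute value, and it decreases when group 0 is moved out of rare classes. The reason is that an example placed in a class of frequency $\pi_y$ exchanges mass proportional to $1-\pi_y$ with other examples. This exchange costs more for examples of the dispersed group, so it is cheaper to place them in frequent classes.

## 5. Classifiers Learned with an Exact Critic

In this section, $\hat y$ denotes an arbitrary minimizer, and limits are in probability.

### 5.1 Fixed Class Counts

We first minimize (2) over predictions that use each class as often as the labels do. This models the allocation of a fixed number of positions, and it rules out constant classifiers. Let $y^-$ be a rarest class under $P^*$ and $y^+$ a most frequent one. Set

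$$\omega=\pi_{y^+}-\pi_{y^-},\qquad\Lambda=\eta-\omega\Delta.$$

**Theorem 3 (Parity or exclusion).** *For every task $P^*$, the minimizers with fixed class counts satisfy the following.*

*(i) If $\beta\Lambda>1$, then $U(\hat P)\to0$.*

*(ii) If $\beta\Lambda<-1$, then $\min(\hat P_{y^-,0},\hat P_{y^+,1})\to0$.*

*Proof.* See Appendix C.1. ∎

*Remark.* In case (ii), the rarest class is closed to group 0 or the most frequent class is closed to group 1. With two classes and groups of equal size, the first alternative must hold. Increasing $\beta$ does not help, since the conclusion holds for all large $\beta$.

### 5.2 Free Class Counts

We now remove the constraint and take a task whose labels are exactly fair. With the population measure $I_W$, the predictor $\hat Y=Y$ would have zero loss and zero penalty, and would be optimal for every $\beta$.

**Theorem 4 (Discrimination on a fair task).** *Let $\mathcal Y=\{0,1\}$, let $Y$ be independent of $A$, and let $\rho=\mathbb P(Y=1)$. Assume that $\rho<(1-\rho)\min(q_0,q_1)$ and $c_{11}>0$. Set*

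$$\Lambda'=c_{01}-(1-\rho)c_{00},\qquad w=(1-\rho)q_1c_{11}+q_0c_{01}.$$

*The minimizers of (2) over $\{0,1\}^n$ satisfy the following.*

*(i) If $\Lambda'>0$, then $U(\hat P)\to0$ for every $\beta$.*

*(ii) If $\Lambda'<0$ and $w<\frac1{2\beta}<w+|\Lambda'|$, then $\frac1n\#\{i:\hat y_i\ne y_ia_i\}\to0$.*

*Proof.* See Appendix C.2. ∎

*Remark.* In case (ii), the true positive rate tends to 1 in one group and to 0 in the other. This is the largest possible violation of equality of opportunity. As $\beta$ grows, the minimizer passes from the true labels to this classifier, and then to a constant. Memorization by the classifier plays no role: the proof of (ii) applies to any hypothesis class containing the predictor $YA$.

### 5.3 The Sample Size Threshold

**Theorem 5 (Gaussian units).** *Let $p=2$ and $\nu_a=\mathcal N(\theta_a,\sigma_a^2)$, with $\sigma_0>\sigma_1>0$ and $s^2\ge(\theta_1-\theta_0)^2+2\sigma_0^2$. Then (3) holds for every $R$. Set*

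$$\bar\sigma=\frac{1+\omega}2\sigma_0+\frac{1-\omega}2\sigma_1,\qquad D^2=(\theta_1-\theta_0)^2+(\sigma_0-\sigma_1)^2.$$

*If $D^2<2(\bar\sigma^2-\sigma_0\sigma_1)$, let*

$$\kappa=\frac{D^2}{2(\bar\sigma^2-\sigma_0\sigma_1)},\qquad R^*=\frac12\log\frac1{\kappa(2-\kappa)},$$

*and otherwise let $R^*=0$. Then $\Lambda<0$ for $R<R^*$ and $\Lambda>0$ for $R>R^*$. The same holds for $\Lambda'$ with $\bar\sigma=(1-\rho)\sigma_0$.*

*Proof.* See Appendix C.3. ∎

*Remark.* Take $\sigma_0=1.2$, $\sigma_1=0.8$, $\theta_1-\theta_0=0.3$, and class frequencies $0.1$ and $0.9$. The threshold in Theorem 3 is then $e^{R^*m}\approx1.357^m$. For a sense of scale, at the width $m=300$ used by Leteno et al. (2025), this number exceeds $10^{39}$, while a linear demonic head is more than 99% accurate.

No fixed exponential sample size is safe for all demonic models. If $\omega>0$, $\sigma_0=1+\varepsilon$, $\sigma_1=1-\varepsilon$ and $\theta_1-\theta_0=\varepsilon$, then $\kappa\sim5\varepsilon/(4\omega)$, so $R^*\to\infty$ as $\varepsilon\to0$.

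At $R=0$, the costs depend only on means and variances. The condition $D^2<2(\bar\sigma^2-\sigma_0\sigma_1)$ therefore leads to exclusion at subexponential sample sizes for any law of the units, including bounded activations.

### 5.4 The Roles of the Loss and of the Critic

For the $\ell_1$ ground metric, Theorem 4 also holds with a convex loss and no margin constraint.

**Proposition 6.** *Let $p=1$ and $\mathcal Y=\{0,1\}$. Suppose that a representation $\zeta$ and a 1-Lipschitz score $f$ jointly minimize*

$$\frac1n\sum_i\Big(\frac12-\frac{(2y_i-1)f(\zeta_i)}s\Big)_++\beta\,\hat I_W(\zeta).$$

*Then the predictions $\mathbf 1\{f(\zeta_i)>0\}$ minimize (2).*

*Proof.* See Appendix D.1. ∎

*Remark.* For saturated units with values $\pm1$ and means $\theta_a$, we have $r_{ab}=1-\theta_a\theta_b$ at $R=0$. The values $\theta_0=0.5$, $\theta_1=0.9$, $\rho=0.1$ and $s=1$ give $\eta>0$ and $\Lambda'<0$.

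The size of the critic class, in contrast, is essential. Let $p=2$, let $\theta_a$ be the mean of $\nu_a$, and fix $H\ge\max_a|\theta_a|$. Let $\mathcal C$ consist of the networks

$$F(y,z)=\sum_k\lambda_k\big(v_{k,y}+\langle\mathbf w_k,z\rangle\big)_+,\qquad\sum_k|\lambda_k|\le1,\quad|v_{k,y}|\le H,\quad\|\mathbf w_k\|_2\le1.$$

This is a norm-bounded version of the WFC critic, acting on one-hot predictions. Let $\hat I_{\mathcal C}(\hat y)$ be the supremum over $\mathcal C$ of the difference between the means under the two measures in (1).

**Proposition 7.** *Assume $\theta_0\ne\theta_1$, and replace $\hat I_W$ by $\hat I_{\mathcal C}$ in (2). As $m,n\to\infty$ at any relative rate, every minimizer, with fixed or free class counts, satisfies*

$$\max_y|u_y(\hat P)|\le\frac1{\beta|\theta_1-\theta_0|}+o_P(1).$$

*If $Y$ is independent of $A$, its training error is $O_P(n^{-1/2})$.*

*Proof.* See Appendix D.2. ∎

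## 6. Conclusion

We determined what WFC learns from a wide demonic representation when its critic is exact. Bounds on unfairness in terms of the dependency measure remain valid, but minimizing the empirical measure can increase unfairness up to complete exclusion. For Gaussian units, this occurs precisely below an explicit exponential sample size. Restricting the critic prevents it.

*Perspectives.* Between $\mathcal C$ and the class of all Lipschitz functions lies a critic size at which the reward for discrimination appears. Locating it would indicate how far a critic can safely be enlarged. It would also be useful to measure $\eta$ and $\Delta$ on trained demonic models.

## 7. Limitations

Our results are asymptotic and concern global minimizers on the training set, with two groups and conditionally independent units. They do not cover the cross-entropy loss or gradient dynamics. In Theorem 5, exclusion requires $(\theta_1-\theta_0)^2<\sigma_0^2-\sigma_1^2$, so it does not occur when the demonic layer forms two tight and distant clusters. We ran no experiments, and we do not claim that this mechanism caused the observation reported by Leteno et al. (2025).

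## Appendix A. Wasserstein Distance and Hard Predictions

**Proof of Lemma 1.** Suppose $\hat y_i\ne\hat y_j$. In the difference of the two logit vectors, coordinate $\hat y_i$ exceeds coordinate $\hat y_j$ by at least $2\xi$. This difference has norm at least $2^{1/p}\xi$, so $\|\zeta_i-\zeta_j\|_p\ge s$. The map $\zeta_i\mapsto(\xi/L)e_{\hat y_i}$ is therefore 1-Lipschitz on the sample, and pushing a transport plan through it does not increase its cost. The one-hot representation is admissible with logits $L\zeta_i$. ∎

Given predictions with class frequencies $\hat\pi_y$, define two measures of equal mass,

$$\mu_y^+=\frac{1-\hat\pi_y}n\sum_{i:\hat y_i=y}\delta_{z_i},\qquad\mu_y^-=\frac{\hat\pi_y}n\sum_{i:\hat y_i\ne y}\delta_{z_i}.$$

Let $W^{(s)}$ be the transport cost for the metric $\min(s,\|z-z'\|_p)$. Up to additive constants, its dual functions are the 1-Lipschitz functions with values in $[-s/2,s/2]$.

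**Lemma 8.** *We have*

$$\sum_yW^{(s)}(\mu_y^+,\mu_y^-)\le\hat I_W(\hat y)\le\sum_yW_1(\mu_y^+,\mu_y^-).$$

*If $\mathcal Y=\{0,1\}$, the first inequality is an equality. In that case some optimal critic has the form $(2y-1)\varphi(z)$, with $\varphi$ 1-Lipschitz and $|\varphi|\le s/2$.*

*Proof.* The value of a critic $F$ is

$$\sum_y\int F(y,\cdot)\,d(\mu_y^+-\mu_y^-)=\frac1n\sum_i\sum_y\big(\mathbf 1\{\hat y_i=y\}-\hat\pi_y\big)F(y,z_i).\tag{5}$$

If $F$ is 1-Lipschitz, so is each $F(y,\cdot)$, which gives the upper bound. Conversely, any dual functions $\varphi_y$ for $W^{(s)}$ define a 1-Lipschitz critic $F(y,z)=\varphi_y(z)$, because points with different labels are at distance at least $s$. This gives the lower bound.

With two classes, the two signed measures in (5) are opposite. Hence $F$ has the same value as $(2y-1)\varphi(z)$ with $\varphi=(F(1,\cdot)-F(0,\cdot))/2$. This $\varphi$ is 1-Lipschitz and bounded by $s/2$. ∎

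## Appendix B. Limit of the Exact Penalty

Throughout this appendix we condition on $(y_i,a_i)_{i\le n}$. All estimates are uniform in these values.

### B.1 Most examples have no close neighbor

**Lemma 9.** *For each $\varepsilon>0$, there is a random set $\mathcal B$ of indices with $\mathbb E|\mathcal B|=o(n)$ such that $\|z_i-z_j\|_p\ge r_{a_ia_j}-5\varepsilon$ for all distinct $i,j\notin\mathcal B$.*

*Proof.* Choose $Q:\mathbb R\to\mathbb R$ with finite range $\mathcal V$ such that $\mathbb E|V-Q(V)|^p<\varepsilon^p$ under both laws. Let $\bar\nu_a$ be the image of $\nu_a$ under $Q$. For a law $\tau$ on $\mathcal V^2$, set

$$C(\tau)=\Big(\int|v-v'|^p\,d\tau\Big)^{1/p},\qquad D_{ab}(\tau)=\mathrm{KL}(\tau\,\|\,\bar\nu_a\otimes\bar\nu_b).$$

Suppose that $\tau$ has marginals $\bar\nu_a,\bar\nu_b$ and $D_{ab}(\tau)\le R$. Its density with respect to $\bar\nu_a\otimes\bar\nu_b$, composed with $(Q,Q)$, defines a coupling of $\nu_a$ and $\nu_b$ with the same divergence. Minkowski's inequality gives $C(\tau)\ge r_{ab}-2\varepsilon$.

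By compactness and lower semicontinuity, there is then $\varepsilon'>0$ with the following property for all $a,b$. If the marginals of $\tau$ are within $\varepsilon'$ of $\bar\nu_a,\bar\nu_b$ in total variation and $D_{ab}(\tau)\le R+\varepsilon'$, then $C(\tau)>r_{ab}-3\varepsilon$.

Let $V_{i1},\dots,V_{im}$ be the units of example $i$, and let $\tau_{ij}$ be the empirical law of the pairs $(Q(V_{it}),Q(V_{jt}))_{t\le m}$. Put $i$ in $\mathcal B$ if one of the following holds:

- $\frac1m\sum_t|V_{it}-Q(V_{it})|^p>\varepsilon^p$;
- the empirical law of the $Q(V_{it})$ is not within $\varepsilon'$ of $\bar\nu_{a_i}$;
- $D_{a_ia_j}(\tau_{ij})>R+\varepsilon'$ for some $j\ne i$.

The first two events have vanishing probability by the law of large numbers. For the third, recall that the empirical law of $m$ independent draws on $k$ symbols has divergence larger than $x$ from the true law with probability at most $(m+1)^ke^{-mx}$ (Cover and Thomas, 2006, Theorem 11.2.1). The third event thus has probability at most $n(m+1)^{|\mathcal V|^2}e^{-m(R+\varepsilon')}\to0$.

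Finally, distinct $i,j\notin\mathcal B$ satisfy $\|z_i-z_j\|_p\ge C(\tau_{ij})-2\varepsilon\ge r_{a_ia_j}-5\varepsilon$. ∎

### B.2 Large sets can be matched at this distance

For a set $S$ of indices, let $\mu_S$ be the uniform measure on $(z_i)_{i\in S}$. Fix $B$ with $B^p>\max_a\int|v|^pd\nu_a$, so that $\mathbb E\|z_i\|_p\le B$.

**Lemma 10.** *Let $S,T$ be disjoint deterministic sets of at least $\varepsilon n$ indices, contained in groups $a$ and $b$ respectively. Then $\mathbb EW_1(\mu_S,\mu_T)\le r_{ab}+\varepsilon+o(1)$, uniformly in $S,T$.*

*Proof.* If $R>0$, mix a nearly optimal coupling with a small multiple of $\nu_a\otimes\nu_b$. By convexity of the divergence, this gives a coupling $\gamma$ with mutual information smaller than some $R'<R$, and with $L^p$ cost smaller than $r_{ab}+\varepsilon$. Set $M=e^{mR'}$. If $R=0$, take $\gamma=\nu_a\otimes\nu_b$ and $M=1$. In both cases $M=o(n)$.

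Consider the density of $\gamma^{\otimes m}$ with respect to $(\nu_a\otimes\nu_b)^{\otimes m}$, as a function of the rescaled vectors $z,z'$. Let $k(z,z')$ equal this density when it is at most $M$ and

$$\|z-z'\|_p\le r_{ab}+\varepsilon,\qquad\|z\|_p\le B,\qquad\|z'\|_p\le B.$$

Let $k=0$ otherwise. The law of large numbers under $\gamma^{\otimes m}$ gives $\mathbb Ek(z_i,z_j)\to1$ for $i\in S$, $j\in T$. Moreover, $\mathbb Ek^2\le M$, and the conditional mean of $k$ given either argument is at most 1.

Let $\alpha_i=|T|^{-1}\sum_{j\in T}k(z_i,z_j)$ and $\alpha'_j=|S|^{-1}\sum_{i\in S}k(z_i,z_j)$. Conditioning on $z_i$ and bounding the variance gives

$$\mathbb E|1-\alpha_i|\le1-\mathbb Ek+\sqrt{M/(\varepsilon n)}\to0.$$

Since $\alpha_i=0$ when $\|z_i\|_p>B$, we get

$$\mathbb E\big[|1-\alpha_i|\,\|z_i\|_p\big]\le B\,\mathbb E|1-\alpha_i|+\mathbb E\big[\|z_i\|_p\mathbf 1\{\|z_i\|_p>B\}\big]\to0.$$

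The last term vanishes because $\|z_i\|_p^p$ converges in $L^1$ to a constant smaller than $B^p$. The same estimates hold for $\alpha'_j$.

For every 1-Lipschitz $\varphi$ with $\varphi(0)=0$,

$$\int\varphi\,d(\mu_S-\mu_T)\le\sum_{i\in S,\,j\in T}\frac{k(z_i,z_j)\|z_i-z_j\|_p}{|S||T|}+\sum_{i\in S}\frac{|1-\alpha_i|\,\|z_i\|_p}{|S|}+\sum_{j\in T}\frac{|1-\alpha'_j|\,\|z_j\|_p}{|T|}.$$

The right side does not depend on $\varphi$, and its mean is at most $r_{ab}+\varepsilon+o(1)$. ∎

### B.3 Proof of Theorem 2

*A transport problem between groups.* For a table $P$, let $\Phi_y(P)$ be the minimum of $\sum_{a,b}\Gamma_{ab}c_{ab}$ over nonnegative $2\times2$ matrices with row sums $(1-\pi_y)P_{ya}$ and column sums $\pi_y(q_b-P_{yb})$. When $P=\hat P$, these sums are the masses that $\mu_y^+$ and $\mu_y^-$ give to the groups.

We have $c_{ab}=(c_{aa}+c_{bb})/2+\eta\mathbf 1\{a\ne b\}$, and the least feasible off-diagonal mass is $|u_y|$. Since $\eta\ge0$,

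$$\Phi_y(P)=\frac12\sum_ac_{aa}\big[(1-\pi_y)P_{ya}+\pi_y(q_a-P_{ya})\big]+\eta|u_y|.$$

The two terms in the bracket have the same sum over $y$. Hence

$$\sum_y\Phi_y(P)=\sum_{y,a}(1-\pi_y)P_{ya}c_{aa}+\eta U(P)=\Phi(P),$$

where the last step uses $P_{y1}=\pi_yq_1+u_y$, $P_{y0}=\pi_yq_0-u_y$ and $\sum_yu_y=0$. In particular, $\Phi\ge0$.

*Lower bound.* Take any predictions and any plan between $\mu_y^+$ and $\mu_y^-$, viewed as a plan between indices. It only joins distinct indices, and pairs that meet $\mathcal B$ carry mass at most $|\mathcal B|/n$. Summing the plan over groups gives a feasible matrix $\Gamma$. By Lemma 9,

$$W^{(s)}(\mu_y^+,\mu_y^-)\ge\Phi_y(\hat P)-5\varepsilon-s|\mathcal B|/n.$$

The set $\mathcal B$ does not depend on the predictions and $\varepsilon$ is arbitrary, so Lemma 8 gives (i).

*Upper bound.* Now the predictions are fixed by the conditioning. For a class $y$, let $S_a=\{i:\hat y_i=y,\ a_i=a\}$ and $T_b=\{j:\hat y_j\ne y,\ a_j=b\}$. Let $\Gamma$ be optimal for $\Phi_y(\hat P)$. Then

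$$\mu_y^+=\sum_{a,b}\Gamma_{ab}\mu_{S_a},\qquad\mu_y^-=\sum_{a,b}\Gamma_{ab}\mu_{T_b},\qquad\Gamma_{ab}\le\frac{\min(|S_a|,|T_b|)}n.$$

Let $W=W^{(s)}$ if $K=2$, and $W=W_1$ otherwise. If both sets have at least $\varepsilon n$ elements, Lemma 10 and (3) give $\mathbb EW(\mu_{S_a},\mu_{T_b})\le c_{ab}+\varepsilon+o(1)$. Otherwise, $\Gamma_{ab}\,\mathbb EW(\mu_{S_a},\mu_{T_b})\le2B\varepsilon$. Subadditivity of $W$ and Lemma 8 yield

$$\limsup\mathbb E\big[\hat I_W(\hat y)-\Phi(\hat P)\big]\le0.$$

The negative part of this difference is bounded and tends to 0 by (i). The difference therefore tends to 0 in $L^1$, which proves (ii). ∎

## Appendix C. Minimizers of the Training Problem

Let $\mathcal T$ be the set of tables with the same group marginal as $P^*$. With fixed class counts, we also require the same class marginal. Define

$$J(P)=\tfrac12\|P-P^*\|_1+\beta\Phi(P).$$

**Lemma 11.** *For minimizers of (2), the distance from $\hat P$ to $\arg\min_{\mathcal T}J$ tends to 0, and the training error equals $\frac12\|\hat P-P^*\|_1+o_P(1)$.*

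*Proof.* Uniformly over predictions, the training error is at least $\frac12\|\hat P-P^*\|_1-o_P(1)$. By Theorem 2(i), the penalty is at least $\Phi(\hat P)-o_P(1)$. Feasible empirical tables lie within $o_P(1)$ of $\mathcal T$, and $J$ is uniformly continuous. Thus

$$J_n(\hat y)\ge J(\hat P)-o_P(1)\ge\min_{\mathcal T}J-o_P(1).\tag{6}$$

Let $P$ minimize $J$ on $\mathcal T$. Within each group, move examples from classes that are over-represented relative to $P$ to those that are under-represented, choosing them by index. The resulting table tends to $P$ and the error tends to $\frac12\|P-P^*\|_1$. Exact class counts, if required, are restored by $o_P(n)$ further changes. By Theorem 2(ii), these predictions have objective $J(P)+o_P(1)$.

For a minimizer, all the lower bounds leading to (6) are therefore tight up to $o_P(1)$. Both claims follow, the first by compactness. ∎

### C.1 Proof of Theorem 3

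Both marginals are fixed, so a table is determined by the vector $u$, which satisfies $\sum_yu_y=0$. Let $u^*$ correspond to $P^*$. Up to an additive constant,

$$J(u)=\sum_y|u_y-u_y^*|+\beta\eta\sum_y|u_y|+2\beta\Delta\sum_y\pi_yu_y.$$

Subtracting $(\pi_{y^+}+\pi_{y^-})/2$ from each $\pi_y$ shows that $2|\sum_y\pi_yu_y|\le\omega\sum_y|u_y|$. Hence

$$J(u)-J(0)\ge(\beta\Lambda-1)\sum_y|u_y|.$$

If $\beta\Lambda>1$, the only minimizer is $u=0$.

Suppose $\beta\Lambda<-1$. Then $\omega>0$, so $y^-\ne y^+$. If $P_{y^-,0}$ and $P_{y^+,1}$ are both positive, we can increase $u_{y^-}$ and decrease $u_{y^+}$ by a small $t>0$. This changes $J$ by at most

$$2t+2\beta\eta t-2\beta\Delta\omega t=2t(1+\beta\Lambda)<0.$$

So one of these two entries vanishes at every minimizer. Lemma 11 gives both statements. ∎

### C.2 Proof of Theorem 4

Write $x_a=P_{1a}\in[0,q_a]$, $\pi=x_0+x_1$, $u=q_0x_1-q_1x_0$ and $\bar c=q_0c_{00}+q_1c_{11}$. Then

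$$J(x)=\sum_a|x_a-\rho q_a|+2\beta\big[\bar c\,\pi(1-\pi)+\eta|u|-\Delta(1-2\pi)u\big].$$

*Reduction to four candidates.* The quadratic part of the bracket is $-(x_0+x_1)(c_{00}x_0+c_{11}x_1)$. It is negative in the directions $(1,0)$, $(0,1)$ and $(q_0,q_1)$.

Consider the six lines $x_a\in\{0,\rho q_a,q_a\}$ and the line $u=0$. They intersect only at the nine points of the grid $\prod_a\{0,\rho q_a,q_a\}$. Any other feasible point lies on at most one of them. It is therefore the midpoint of a short feasible segment, in one of the three directions above, on which $J$ is a strictly concave quadratic. Such a point is not a minimizer.

A grid point with $x_a=q_a$ has $J\ge(1-\rho)q_a>\rho=J(0,0)$, so four points remain.

*Comparison.* Set $v=1/(2\beta)$, $\bar w=(1-\rho)\bar c$ and $w'=(1-\rho)q_0c_{00}+q_1c_{01}$. Substitution gives the following values.

| Predictor | $(x_0,x_1)$ | $(J-\rho)/(2\beta\rho)$ |
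|---|---|---|
| $0$ | $(0,0)$ | $0$ |
| $Y$ | $(\rho q_0,\rho q_1)$ | $\bar w-v$ |
| $YA$ | $(0,\rho q_1)$ | $q_1(w-v)$ |
| $Y(1-A)$ | $(\rho q_0,0)$ | $q_0(w'-v)$ |

Since $c_{01}\ge c_{11}>0$, we have $w'-\bar w=q_1(c_{01}-(1-\rho)c_{11})>0$. The last value thus exceeds $q_0(\bar w-v)\ge\min(0,\bar w-v)$ and is never minimal.

Likewise, $w-\bar w=q_0\Lambda'$. If $\Lambda'>0$, the third value is never minimal. The first two tables satisfy parity, so Lemma 11 proves (i).

If $\Lambda'<0$, the third value is smaller than the first exactly when $v>w$. It is smaller than the second exactly when $v<w-\Lambda'$. In this range, Lemma 11 shows that the fraction of positive predictions in group 0 vanishes and that the total error tends to $\rho q_0$. Group 0 alone accounts for this error, so the error in group 1 vanishes. This proves (ii). ∎

### C.3 Proof of Theorem 5

We first recall the Gaussian information-constrained cost (see Bai et al., 2020). Let $\gamma$ couple two standard Gaussian variables with correlation $\varrho\in(-1,1)$, and let $N_\varrho$ be the Gaussian coupling with that correlation. Since $\log(dN_\varrho/dN_0)$ is quadratic,

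$$\mathrm{KL}(\gamma\|N_0)=\mathrm{KL}(\gamma\|N_\varrho)-\tfrac12\log(1-\varrho^2).$$

Correlations $\pm1$ require infinite information. The largest correlation with information at most $R$ is thus $\sqrt{1-e^{-2R}}$. With $t=1-\sqrt{1-e^{-2R}}\in(0,1]$, we obtain

$$r_{aa}=\sigma_a\sqrt{2t},\qquad r_{01}^2=D^2+2\sigma_0\sigma_1t.$$

At $R=0$, these formulas hold for all laws with the given means and variances. They imply

$$r_{01}^2-\Big(\frac{r_{00}+r_{11}}2\Big)^2=(\theta_1-\theta_0)^2+(\sigma_0-\sigma_1)^2\Big(1-\frac t2\Big)\ge0.$$

As $\min(s,\cdot)$ is concave and nondecreasing, $\eta\ge0$ for every $s$. The hypothesis on $s$ gives $c_{ab}=r_{ab}$, so (3) holds.

Both $\Lambda$ and $\Lambda'$ equal $r_{01}-\bar\sigma\sqrt{2t}$, each with its own $\bar\sigma$. This has the sign of $D^2-2t(\bar\sigma^2-\sigma_0\sigma_1)$. If $D^2\ge2(\bar\sigma^2-\sigma_0\sigma_1)$, it is positive for all $R>0$. Otherwise, it has the sign of $\kappa-t$. The function $t$ decreases strictly with $R$ and equals $\kappa$ exactly when $e^{-2R}=\kappa(2-\kappa)$. ∎

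## Appendix D. Other Losses and Critics

### D.1 Proof of Proposition 6

We use a thresholding argument in the spirit of Chan et al. (2006). Let $\bar f$ be $f$ clipped to $[-s/2,s/2]$, and let $\hat y_i^t=\mathbf 1\{\bar f(\zeta_i)>t\}$. The hinge loss of example $i$ is at least $\frac1s\int_{-s/2}^{s/2}\mathbf 1\{\hat y_i^t\ne y_i\}\,dt$.

For each of the finitely many labelings $\hat y^t$, take an optimal function $\varphi_t$ from Lemma 8, and define

$$F(\zeta,z)=\frac1s\int_{-s/2}^{s/2}\big(2\cdot\mathbf 1\{\bar f(\zeta)>t\}-1\big)\varphi_t(z)\,dt.$$

This function is 1-Lipschitz in $z$. It is also 1-Lipschitz in $\zeta$, because $|\varphi_t|\le s/2$. It is therefore 1-Lipschitz for the $\ell_1$ metric, and its value as a critic is the average of $\hat I_W(\hat y^t)$ over $t$.

The hinge objective is thus at least the average of $J_n(\hat y^t)$. Conversely, it equals $J_n(\hat y)$ when $\zeta_i=s(\hat y_i-\frac12)$ and $f$ is the identity. At a minimizer, $\hat y^t$ must then minimize $J_n$ for almost every $t$. Since $\hat y^t=\hat y^0$ for all small $t>0$, the labeling $\hat y^0$ minimizes $J_n$. ∎

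### D.2 Proof of Proposition 7

*Independent labels have a small penalty.* Let $y'_i$ be independent labels distributed as $Y$ and independent of the $z_i$. Write $\pi_y$ for their law and $\hat\pi'_y$ for their frequencies. By (5), $\hat I_{\mathcal C}(y')$ is at most the sum over $y$ of

$$\sup_{|v|\le H,\,\|\mathbf w\|_2\le1}\Big|\frac1n\sum_i(\mathbf 1\{y'_i=y\}-\pi_y)(v+\langle\mathbf w,z_i\rangle)_+\Big|+|\hat\pi'_y-\pi_y|\,\frac1n\sum_i(H+\|z_i\|_2).$$

The second term is $O_P(n^{-1/2})$. For the first, symmetrization with independent signs $\epsilon_i$ costs a factor 2. Removing 1-Lipschitz maps that vanish at 0 from a Rademacher average costs another factor 2 (Ledoux and Talagrand, 1991, Theorem 4.12). Its mean is therefore at most

$$4\,\mathbb E\sup_{v,\mathbf w}\Big|\frac1n\sum_i\epsilon_i(v+\langle\mathbf w,z_i\rangle)\Big|\le\frac{4(H+B)}{\sqrt n}.$$

If $Y$ is independent of $A$, it is independent of $Z_a$, and we may take $y'=y$. The minimal objective is then $O_P(n^{-1/2})$. Since the penalty is nonnegative, this proves the second claim.

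In general, changing $O_P(\sqrt n)$ entries of $y'$ gives the prescribed class counts. By (5) and the Cauchy–Schwarz inequality, this changes the penalty by $o_P(1)$. The minimal objective is hence at most $1+o_P(1)$.

*The penalty controls parity.* Take $\mathbf w=m^{-1/2}(1,\dots,1)$, so that $\frac1n\sum_i|\langle\mathbf w,z_i\rangle-\theta_{a_i}|=O_P(m^{-1/2})$. Use a single unit with offset $H$ for the class $y$ and $-H$ for the other classes. At $(y',z_i)$, this unit is within $|\langle\mathbf w,z_i\rangle-\theta_{a_i}|$ of $\mathbf 1\{y'=y\}(H+\theta_{a_i})$. Applying (5) to this unit and to its negative gives, uniformly over predictions,

$$\hat I_{\mathcal C}(\hat y)\ge|\theta_1-\theta_0|\,|u_y(\hat P)|-o_P(1).$$

A minimizer satisfies $\beta\hat I_{\mathcal C}(\hat y)\le1+o_P(1)$, which proves the first claim. ∎

## References

Y. Bai, X. Wu, and A. Özgür. Information constrained optimal transport: From Talagrand, to Marton, to Cover. arXiv:2008.10249, 2020.

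M. G. Bellemare, I. Danihelka, W. Dabney, S. Mohamed, B. Lakshminarayanan, S. Hoyer, and R. Munos. The Cramér distance as a solution to biased Wasserstein gradients. arXiv:1705.10743, 2017.

M. Catalano and H. Lavenant. Measures of dependence based on Wasserstein distances. arXiv:2510.06034, 2025.

T. F. Chan, S. Esedoğlu, and M. Nikolova. Algorithms for finding global minimizers of image segmentation and denoising models. *SIAM Journal on Applied Mathematics*, 66, 2006.

H. Chen and J. H. Friedman. A new graph-based two-sample test for multivariate and object data. *Journal of the American Statistical Association*, 112, 2017.

T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

P. Cuff. Distributed channel synthesis. *IEEE Transactions on Information Theory*, 59, 2013.

M. Generali Lince, V. Divol, R. Flamary, S. Gaucher, and P. Loiseau. Geometry of relaxed fair regression: A unified framework for aware and unaware settings. arXiv:2605.28233, 2026.

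P. Hall, J. S. Marron, and A. Neeman. Geometric representation of high dimension, low sample size data. *Journal of the Royal Statistical Society B*, 67, 2005.

H. T. Hung. The earth moves, but so does the bias: Systematic upward bias of the Wasserstein (earth mover's) distance and permutation-based null calibration. arXiv:2608.09863, 2026.

R. Jiang, A. Pacchiano, T. Stepleton, H. Jiang, and S. Chiappa. Wasserstein fair classification. *Uncertainty in Artificial Intelligence*, 2020.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

T. Leteno, M. Perrot, C. Laclau, A. Gourru, and C. Gravier. Fair text classification via transferable representations. *Journal of Machine Learning Research*, 26, 2025.

J. Liu. Two-sided bounds for entropic optimal transport via a rate-distortion integral. arXiv:2604.14061, 2026.

T. F. Móri and G. J. Székely. The earth mover's correlation. arXiv:2009.04313, 2020.

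T. G. Nies, T. Staudt, and A. Munk. Transport dependency: Optimal transport based dependency measures. arXiv:2105.02073, 2021.

S. Ozair, C. Lynch, Y. Bengio, A. van den Oord, S. Levine, and P. Sermanet. Wasserstein dependency measure for representation learning. *Advances in Neural Information Processing Systems*, 2019.

A. Parikh, E. Petersen, S. Frank, E. Ferrante, M. Ganz, and A. Feragen. Is invariance all you need for algorithmic fairness? Removing demographic information can create new bias. arXiv:2609.32004, 2026.

N. Saldi, T. Linder, and S. Yüksel. Output constrained lossy source coding with limited common randomness. *IEEE Transactions on Information Theory*, 61, 2015.

J. Stanczuk, C. Etmann, L. M. Kreusser, and C.-B. Schönlieb. Wasserstein GANs work because they fail (to approximate the Wasserstein distance). arXiv:2103.01678, 2021.
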